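\documentclass[a4paper]{article}
\usepackage{amsthm,mathtools,amssymb,natbib,geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Conj}[Lem]{Conjecture}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Notation}[Lem]{Notation}
\DeclareMathOperator*{\argmin}{\arg\!\min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Smooth Nash--Kuiper Theorem for Closed Manifolds Within a Constant Factor of the Least Isometric Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extrinsic means on a Riemannian manifold depend on an embedding into Euclidean space. Motivated by the long time limit of diffusion means, D\"usberg and Eltzner proposed to use a smooth isometric embedding of least dimension. We show that smooth isometric embeddings become fully flexible at a constant multiple of that dimension. There is an absolute constant $C$ such that, if a closed Riemannian manifold has a smooth isometric immersion into $\R^q$ and $N\ge Cq$, then each of its $1$-Lipschitz maps to $\R^N$ is a uniform limit of smooth isometric embeddings. Earlier approximation theorems need $N$ to be quadratic in the dimension of the manifold. We find that a linear $N$ suffices for spheres, for compact Lie groups with bi-invariant metrics, and for all compact symmetric spaces without a thin Grassmannian factor. For $N\ge Cq$, the choice of isometric embedding can bring the extrinsic mean of any distribution with at least four support points arbitrarily close to any prescribed point.
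\end{abstract}

\section{Introduction}

A convenient way to average data on a manifold is to embed the manifold into Euclidean space and to minimize the expected squared chordal distance, see \cite{BP2003}. The resulting \textit{extrinsic mean set} changes with the embedding, so one would like the Riemannian metric to single out an embedding.

\cite{EHHS2023} found that on spheres the long time limit of their \textit{diffusion means} lies in the extrinsic mean set of the standard embedding. \cite{DE2024} proved the same for real projective spaces and the Veronese embedding, which they regard as the unique smooth isometric embedding of least dimension. They conjecture an extension to compact symmetric spaces having such a unique embedding, and call the resulting statistic the \textit{isometric-extrinsic mean set}. This raises two questions. How large is the least dimension, and how much does isometry restrict an embedding in dimensions of that order?

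For maps of class $C^1$ the second question was answered by \cite{Nash1954} and \cite{Kuiper1955}. Every \textit{short}, i.e.\ $1$-Lipschitz, map from a closed $m$-manifold to $\R^N$ with $N>2m$ is a uniform limit of isometric embeddings. Smooth versions of this theorem need $N$ of order $m^2/2$, see \cite{GR1970}, \cite[Section~3.1.7]{Gromov1986}, where $N\ge(m+2)(m+3)/2$, and \cite{Gunther1991}. The same holds for the recent results with curvature control in \cite{Gromov2022}, even for flat tori (Theorem~1.I there). For generic metrics this is unavoidable, since isometry imposes $m(m+1)/2$ equations. The manifolds used in statistics, however, often lie in much smaller Euclidean spaces. There the equations are heavily overdetermined and Nash's implicit function theorem does not apply.

In the present paper we prove the approximation theorem in this overdetermined range (Theorem~\ref{thm:main}).
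\begin{quote}\textit{There is an absolute constant $C$ with the following property. If a closed Riemannian manifold $M$ has a smooth isometric immersion into $\R^q$ and $N\ge Cq$, then every short map $M\to\R^N$ is a uniform limit of smooth isometric embeddings $M\to\R^N$.}\end{quote}
Only short maps can be such limits, and below the least admissible $q$ there is no isometric embedding at all. Thus the statement is optimal up to the value of $C$ for every closed Riemannian manifold. It is of interest already for the round sphere, where $q=m+1$.

We then show that $q=O(m)$ for every compact symmetric space, simply connected or not, which has no local factor that is a thin Grassmannian in the sense of Definition~\ref{def:thin}. For $N\ge Cq$, isometry leaves the extrinsic mean essentially arbitrary (Theorem~\ref{thm:means}). On $\RP^m$ with $m$ large, no isometric embedding of least dimension yields the long time limit for all distributions (Theorem~\ref{thm:rp}). We do not optimize $C$, we obtain no curvature bounds, and we do not decide the conjecture of \cite{DE2024}, whose hypothesis concerns the least dimension itself.

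The proof applies the embedding theorem of \cite{Nash1956} only to metrics in at most six variables, and arranges all these applications to fit into $O(q)$ coordinates. Several ingredients are classical. The twist \eqref{eq:twist} and the use of oscillations on successively finer scales come from \cite{Nash1954}. The shifted grids are those of \cite{Kolmogorov1957} and \cite{Ostrand1965}. Storing the term with indices $(i,\alpha)$ in place $i+\alpha$ is the device of the polynomial embeddings of \cite{Hopf1940}. The variance identities in Section~\ref{sec:avg} are those behind the monotonicity of Fisher information.

\section{Preliminaries}

Smooth means $C^\infty$, and $M$ is always a closed connected smooth manifold. The symbol $O(\cdot)$ hides \emph{absolute} constants only. We first recall the statistical objects.

\begin{Def}[Extrinsic mean set]
For a continuous map $F:M\to\R^N$ and a random variable $X$ on $M$, let
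$$E_F(X):=\argmin_{y\in M}\E\big[|F(X)-F(y)|^2\big].$$
\end{Def}

The diffusion $t$-means of $X$ are the minimizers of $y\mapsto\E[-\ln p(X,y,t)]$, where $p$ is the heat kernel. We write $E_\infty(X)$ for their upper long time limit in the sense of \cite[Definition~2.6]{DE2024}. Only the following fact about it will be used.

\begin{Thm}\cite[Theorem~3.8]{DE2024}\label{thm:DE}
Let $m\ge2$ and let $X$ be a random variable on $\RP^m$, represented by unit vectors. If the largest eigenvalue of $\E[XX^T]$ is simple with unit eigenvector $y$, then $E_\infty(X)=\{[y]\}$.
\end{Thm}

\begin{Thm}\citep{Nash1956}\label{thm:nash}
There is an absolute constant $\nu$ such that every closed Riemannian manifold of dimension at most $6$ has a smooth isometric embedding into $\R^\nu$.
\end{Thm}

For $G:M\to\R^r$ we write $|dG|^2=\sum_l dG_l^2$ for the induced symmetric tensor. We use Theorem~\ref{thm:nash} in the following form. Let $h$ be a smooth symmetric tensor, defined near a compact subset of $\R^d\times(\R/\Z)^{d'}$ with $d+d'\le6$ and positive definite on that subset. Then $h=|d\Psi|^2$ near the subset for some compactly supported smooth map $\Psi$ to $\R^\nu$. To see this, place the subset in a large torus and extend $h$ to a metric there.

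Our bookkeeping records how many coordinates it takes to realize the difference of two tensors exactly.

\begin{Def}
For symmetric tensors $h,h'$ we write $h\preceq_r h'$ if $h'-h=|dG|^2$ for a smooth map $G$ to $\R^r$. The same notation is used on open subsets of $M$.
\end{Def}

Such relations can be multiplied by positive constants. They can also be added and chained, in which case the subscripts add. For a real function $a$, a map $G$ to $\R^r$ and $\delta>0$, the \emph{Nash twist} satisfies
\begin{equation}\label{eq:twist}
\big|d\big(\delta a\,e^{\ii G_l/\delta}\big)_{l=1}^r\big|^2=a^2|dG|^2+r\delta^2da^2 .
\end{equation}

\begin{Lem}
The following rules hold.
\begin{enumerate}[(R1)]
\item If $G$ maps to $\R^r$ and $Q\le Q'$ are constant quadratic forms on $\R^r$, then $G^*Q\preceq_r G^*Q'$.
\item If $\xi$ maps into a compact subset of $\R^d$, $d\le6$, on which the smooth tensor $h$ is positive definite, then $0\preceq_\nu\xi^*h$.
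\item Let $b:M\to\R$ and $\chi:\R\to\R$ be smooth, and let $G$ be a smooth map to $\R^r$ defined near $\supp(\chi\circ b)$. Then $0\preceq_{2r+\nu}\chi(b)^2|dG|^2+\gamma\,db^2$ on $M$ for every $\gamma>0$.
\end{enumerate}
\end{Lem}
\begin{proof}
For (R1), compose $G$ with the square root of $Q'-Q$. Rule (R2) is Theorem~\ref{thm:nash}. For (R3), use \eqref{eq:twist} with $\delta$ small and apply (R2) to $(\gamma-r\delta^2\chi'(b)^2)db^2$.
\end{proof}

To let many applications of (R2) share coordinates, we need a version with prescribed support.

\begin{Def}[Weights]
Let $f(u)=e^{-1/u}$ for $u>0$ and $f(u)=0$ for $u\le0$. A \emph{weight} is a finite product $\kappa=\prod_l f\circ a_l$ with smooth real functions $a_l$. A smooth map $G$ is \emph{carried by} $\kappa$ if $G$ and $dG$ vanish wherever $\kappa$ does.
\end{Def}

Call weights \emph{disjoint} if no two of them are positive at the same point. Maps $G_a:M\to\R^r$ carried by disjoint weights satisfy
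\begin{equation}\label{eq:pack}
\sum_a|dG_a|^2=\Big|d\sum_aG_a\Big|^2,
\end{equation}
so together they need only $r$ coordinates.

\begin{Lem}\label{lem:weighted}
Let $\kappa$ be a weight on $M$ and let $\xi:M\to\R^d$ be smooth, $d\le5$. Let $\{\kappa>0\}$ be partitioned into finitely many open sets $V$. For each $V$ let $h_V$ be a smooth positive definite tensor near $\xi(\overline V)\times\R$ whose coefficients do not depend on the last coordinate $L$. Then there is a map $G:M\to\R^{2\nu}$ carried by $\kappa$ with
$$|dG|^2=\kappa^2\,(\xi,\ln\kappa)^*h_V\quad\text{on each }V.$$
\end{Lem}
\begin{proof}
For small $\delta$ the tensor $h_V-\nu\delta^2dL^2$ is positive definite on $\xi(\overline V)\times\R/\Z$, so it equals $|d\Psi_V|^2$ there. Put $L=\ln\kappa$ and
$$G=\big(\delta\kappa\,e^{\ii\Psi_{V,l}(\xi,L)/\delta}\big)_{l=1}^\nu\ \text{ on }V,\qquad G=0\ \text{ on }\{\kappa=0\}.$$
The formula for $|dG|^2$ follows from \eqref{eq:twist} and $d\kappa=\kappa\,dL$. Since $L=-\sum_l1/a_l$ and $0<1/a_l\le|L|$, each derivative of $L$ is bounded by a polynomial in $|L|$. Each derivative of $G$ is therefore bounded by $\kappa$ times a polynomial in $|\ln\kappa|$, and tends to zero with $\kappa$. Hence $G$ is smooth and carried by $\kappa$.
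\end{proof}

\section{Isometric Approximation and Extrinsic Means}

We first develop averages and partitions of unity whose derivatives can be compensated in $O(q)$ coordinates. They approximate a given map, but lose a large factor in the Lipschitz constant. We then confine this loss to a region where the coordinates have been slowed down, which leads to the approximation theorem. The last two subsections apply it to symmetric spaces and to means.

\subsection{Weighted Averages}\label{sec:avg}

In this subsection $(\kappa_\alpha)$ is a finite family of weights on $M$, and $S=\sum_\alpha\kappa_\alpha^2$. With $L_\alpha=\ln\kappa_\alpha$ we have $2\sum_\alpha\kappa_\alpha^2dL_\alpha=dS$. Such sums run over the weights that are positive at the point in question.

\begin{Lem}\label{lem:norm}
Suppose $S>0$. Let $s_\alpha=\kappa_\alpha/\sqrt S$ and $K>1/\min S$.Then $K\sum d\kappa_\alpha^2-\sum ds_\alpha^2=\sum|dG_\alpha|^2$ with $G_\alpha:M\to\R^{2\nu}$ carried by $\kappa_\alpha$.
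\end{Lem}
\begin{proof}
We have $\sum ds_\alpha^2=S^{-1}\sum d\kappa_\alpha^2-dS^2/(4S^2)$. So the tensor in question equals
$$\sum_\alpha\kappa_\alpha^2\Big[(K-S^{-1})dL_\alpha^2+\frac{dS^2}{4S^3}\Big],$$
and Lemma~\ref{lem:weighted} applies to each term with $\xi=S$.
\end{proof}

The next lemma is Jensen's inequality with an exactly realized remainder.

\begin{Lem}\label{lem:avg}
Let $\xi:M\to\R^d$ be smooth with $0\le d\le3$. Let $Q$ be a constant quadratic form and $\rho>0$ a smooth function on $\R^d$, and let $\gamma,S_0>0$. Let each $\{\kappa_\alpha>0\}$ be partitioned into finitely many open sets $V$, and let $\varphi_\alpha=\varphi_V\circ\xi$ on $V$ with $\varphi_V\in C^\infty(\R^d)$. Suppose that $\Phi\in C^\infty(M)$ satisfies $\sum\kappa_\alpha^2(\varphi_\alpha-\Phi)=0$, and that
\begin{enumerate}[(i)]
\item $\xi^*Q-\rho(\xi)d\Phi^2$ vanishes wherever $S<S_0$;
\item with coefficients evaluated at any point of $\overline V$, the form $\eta_V=d\varphi_V+2(\varphi_V-\Phi)dL$ on $\R^d\times\R$ makes $Q+\frac12\gamma S_0\,dL^2-\rho\,\eta_V^2$ positive definite.
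\end{enumerate}
Then there are maps $G_\alpha:M\to\R^{2\nu}$ carried by $\kappa_\alpha$ with
$$\xi^*Q+\gamma\sum_\alpha d\kappa_\alpha^2-\rho(\xi)\,d\Phi^2=\sum_\alpha|dG_\alpha|^2 .$$
\end{Lem}
\begin{proof}
Choose a smooth $w:\R\to(0,2/S_0]$ with $w(S)=1/S$ for $S\ge S_0$. Regard $(\xi,\Phi,S,L)$ as independent variables and set
$$h_V=\gamma\,dL^2+w(S)\big[Q-\rho\eta_V^2+\rho(\eta_V-d\Phi)^2\big]+c\,dS\,(dS-2S\,dL).$$
By (ii), the terms without $c$ are positive definite in $(d\xi,d\Phi,dL)$, uniformly on the image of $\overline V$. The last term equals $c(dS-S\,dL)^2-cS^2dL^2$. So $h_V$ is positive definite for small $c>0$, and Lemma~\ref{lem:weighted} provides maps $G_\alpha$.

Let $\eta_\alpha$ be the pullback of $\eta_V$ under $L=L_\alpha$. Differentiating $\sum\kappa_\alpha^2(\varphi_\alpha-\Phi)=0$ gives $\sum\kappa_\alpha^2\eta_\alpha=S\,d\Phi$. Moreover $\sum\kappa_\alpha^2(dS-2S\,dL_\alpha)=0$. Hence
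$$\sum_\alpha|dG_\alpha|^2=\gamma\sum_\alpha d\kappa_\alpha^2+w(S)S\,\big(\xi^*Q-\rho(\xi)d\Phi^2\big),$$
and the factor $w(S)S$ can be dropped by (i).
\end{proof}

\subsection{Partitions of Unity with Linear Cost}

For $\alpha=0,\dots,q$ let
$$O_\alpha:=\Big\{x\in\R^q: x_l\notin\tfrac{\alpha}{q+1}+\Z\text{ for all }l\Big\}.$$
Each $O_\alpha$ is a disjoint union of open unit cubes.

\begin{Lem}\label{lem:tau}
There are smooth $\Z^q$-periodic functions $0=\tau_{-1}\le\tau_0\le\dots\le\tau_q$ on $\R^q$, with $\tau_q\ge1$ and $\supp(\tau_\alpha-\tau_{\alpha-1})\subset O_\alpha$, which have the following property. For any smooth maps $w_\alpha$ from $\R^2$ to Euclidean spaces of any dimensions, there is a $K$ such that for all $M$ and all smooth $x:M\to\R^q$,
$$\sum_{\alpha=0}^q\big|d\,w_\alpha\big(\tau_{\alpha-1}(x),\tau_\alpha(x)\big)\big|^2\preceq_{O(q)}K|dx|^2 .$$
\end{Lem}
\begin{proof}
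The $q+1$ periodic weights
$$\omega_\alpha(u)=f\Big(\cos2\pi\big(u-\tfrac{\alpha}{q+1}\big)-\cos\tfrac{\pi}{q+1}\Big)$$
on $\R$ are disjoint. They have a common maximum $\omega_*<1$, attained on $\frac\alpha{q+1}+\Z$. Put $y_\alpha=\sum_l\omega_\alpha(x_l)^2\in[0,q]$. At each point some $y_\alpha$ vanishes, since there are only $q$ coordinates. Choose a smooth $t\ge0$ with $t(0)=1$ and $t=0$ on $[\omega_*^2/2,\infty)$. Then $\tau_\alpha=t(y_0)+\dots+t(y_\alpha)$ has the stated bounds and supports.

Let $c=1/(4q)$. Apply Lemma~\ref{lem:weighted} to the weight $\omega_\alpha(x_l)$, with $\xi=y_\alpha$ and $h=(dL-c\,dy)^2+c^2dy^2$. The resulting maps $G_{\alpha l}$ satisfy
$$\sum_l|dG_{\alpha l}|^2=\sum_l\omega_\alpha'(x_l)^2dx_l^2-(c-2c^2y_\alpha)\,dy_\alpha^2 .$$
For fixed $l$ they are carried by disjoint weights. We use \eqref{eq:pack} for the middle relation below, and (R2) in one variable for the other two, noting that $c-2c^2y_\alpha\ge c/2$:
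$$\frac c4\sum_\alpha dy_\alpha^2\preceq_{O(q)}\sum_\alpha(c-2c^2y_\alpha)dy_\alpha^2\preceq_{2\nu q}\sum_l\Big(\sum_\alpha\omega_\alpha'(x_l)^2\Big)dx_l^2\preceq_{O(q)}K'|dx|^2 .$$
Finally, (R2) in two variables, (R1), and (R2) in one variable give
$$\sum_\alpha|dw_\alpha|^2\preceq_{O(q)}K_1\sum_\alpha(d\tau_{\alpha-1}^2+d\tau_\alpha^2)\preceq_{O(q)}K_2\sum_\alpha d(t(y_\alpha))^2\preceq_{O(q)}K_3\sum_\alpha dy_\alpha^2 .$$
All constants come from bounds for fixed functions on fixed compact sets, so they do not depend on $M$ or $x$.
\end{proof}

\begin{Notation}\label{not:stair}
Write $I_\alpha=(\tau_{\alpha-1},\tau_\alpha)$. At each point of $\R^q$ these intervals are disjoint and cover $(0,1)$ up to finitely many points. Given $k\ge1$, let $u_i=\frac{3i-2}{3k}$ and $v_i=\frac{3i-1}{3k}$ for $i=1,\dots,k$. The \emph{staircase weights of length $k$} are
$$\kappa_{i\alpha}=f(\tau_\alpha-\tau_{\alpha-1})\,f(\tau_\alpha-u_i)\,f(v_i-\tau_{\alpha-1}).$$
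\end{Notation}

Thus $\kappa_{i\alpha}>0$ exactly when $I_\alpha$ meets $(u_i,v_i)$. In particular $\supp\kappa_{i\alpha}\subset O_\alpha$, and by periodicity $\sum_\alpha\kappa_{i\alpha}^2$ is bounded away from zero. Furthermore,
\begin{equation}\label{eq:stair}
\text{the weights $\kappa_{i\alpha}$ with a fixed value of $i+\alpha$ are disjoint.}
\end{equation}
Indeed, if $i<i'$ and $\alpha>\alpha'$, positivity of both weights would give $u_{i'}<\tau_{\alpha'}\le\tau_{\alpha-1}<v_i$, which is impossible.

If $x:M\to\R^q$ is an isometric immersion, there is an $r>0$ such that $|x(p)-x(p')|\ge d(p,p')/2$ whenever $d(p,p')\le r$. A connected set $Z$ with $\diam x(Z)<r/2$ has no two points at distance $r$, so all its distances are less than $r$. For such a set,
\begin{equation}\label{eq:small}
\diam Z\le2\diam x(Z)\quad\text{and}\quad x|_Z\text{ is injective.}
\end{equation}

\begin{Lem}\label{lem:embed}
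Suppose $M$ has an isometric immersion $x$ into $\R^q$. Then it has an isometric embedding $J$ into $\R^r$, with $q\le r=O(q)$, such that $J(p)$ and $J(p')$ differ in at least $2q+1$ coordinates whenever $p\ne p'$.
\end{Lem}
\begin{proof}
For large $R$, the map $x$ is injective on every component of $(Rx)^{-1}(O_\alpha)$ by \eqref{eq:small}. Let $t_\alpha=(\tau_\alpha-\tau_{\alpha-1})(Rx)$. Assign distinct angles $\vartheta$ to the finitely many components meeting $\supp t_\alpha$, and put $z_\alpha=t_\alpha e^{\ii\vartheta}$. Then $(x,z)$ is injective. By Lemma~\ref{lem:tau}, $K|dx|^2=|dz|^2+|dG|^2$ for a map $G$ with $O(q)$ components. So $(x,z,G)/\sqrt{K+1}$ is an isometric embedding into $\R^{r_0}$ with $r_0=O(q)$.

Let $r=r_0+2q$. Identify $\R^{r_0}$ isometrically with the subspace of $\R^r$ formed by the values at $1,\dots,r$ of the polynomials of degree less than $r_0$. A nonzero vector in this subspace has at least $2q+1$ nonzero entries.
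\end{proof}

In the following interpolation lemma, the constant $K_1$ does not depend on the mesh $\ell$, and the number of coordinates does not depend on $N$. The points $u_i,v_i$ are those of Notation~\ref{not:stair} with $k=N$.

\begin{Lem}\label{lem:interp}
For all $q,N$ there is a $K_1$ with the following property. Let $\Phi:M\to\R^q$ be smooth, let $\ell>0$, and let $Y:M\to\R^N$. Suppose that for each component $Z$ of each set $(\Phi/\ell)^{-1}(O_\alpha)$ there is a vector $\varphi_Z$ with $|Y-\varphi_Z|\le2\ell\sqrt q$ on $Z$. Then there is a smooth $P:M\to\R^N$ such that
\begin{enumerate}[(a)]
\item $|P_i-Y_i|\le2\ell\sqrt q$ for all $i$;
\item $dP_i=0$ wherever one of the intervals $I_\alpha(\Phi/\ell)$ contains $[u_i,v_i]$;
\item $\sum_{i\in\mathcal I}dP_i^2\preceq_{O(q)}K_1|d\Phi|^2$ for every $\mathcal I\subset\{1,\dots,N\}$.
\end{enumerate}
\end{Lem}
\begin{proof}
Evaluate the following weights at $\Phi/\ell$:
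\begin{gather*}
\kappa^-_{i\alpha}=\kappa_{i\alpha}\,f\big(\tau_{\alpha-1}-u_i+\tfrac1{3N}\big),\qquad
\kappa^+_{i\alpha}=\kappa_{i\alpha}\,f\big(v_i+\tfrac1{3N}-\tau_\alpha\big),\\
\kappa^0_{i\alpha}=f(u_i-\tau_{\alpha-1})\,f(\tau_\alpha-v_i).
\end{gather*}
At least one of the three is positive wherever $\kappa_{i\alpha}$ is. Let $\varphi_{i\alpha}$ be the $i$-th entry of $\varphi_Z$ on each component $Z$ of $(\Phi/\ell)^{-1}(O_\alpha)$. Only finitely many components meet the supports of the weights. Define $P_i$ as the average over $\alpha$ of the $\varphi_{i\alpha}$, with masses proportional to $(\kappa^-_{i\alpha})^2+(\kappa^+_{i\alpha})^2+(\kappa^0_{i\alpha})^2$. This gives (a). Where $\kappa^0_{i\alpha}>0$, no other index $\alpha$ contributes, so $P_i=\varphi_{i\alpha}$ is locally constant. This gives (b).

For fixed $i$, apply Lemma~\ref{lem:avg} to $P_i$ and the family $(\kappa_{i\alpha}^\pm)$ alone, with $d=0$ and $\rho=1$. The relation $\sum_{\alpha,\pm}(\kappa^\pm_{i\alpha})^2(\varphi_{i\alpha}-P_i)=0$ holds because the omitted terms vanish. On the closed periodic subset of $\R^q$ where $\kappa^0_{i\alpha}=0$ for all $\alpha$, the sum $\sum_{\alpha,\pm}(\kappa^\pm_{i\alpha})^2$ is at least some $S_0(q,N)>0$. So (i) follows from (b). Since $|\varphi_{i\alpha}-P_i|\le4\ell\sqrt q$, condition (ii) holds with $\gamma=130q\ell^2/S_0$.

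For fixed $\alpha$ and a fixed sign, the weights $\kappa^\pm_{i\alpha}$ are disjoint. This is because positivity places $\tau_\alpha$, respectively $\tau_{\alpha-1}$, in $(\frac{i-1}N,\frac iN)$. Hence \eqref{eq:pack} and Lemma~\ref{lem:tau} give
$$\sum_{i\in\mathcal I}dP_i^2\preceq_{4\nu(q+1)}\gamma\sum_\alpha\sum_{i\in\mathcal I,\pm}(d\kappa_{i\alpha}^\pm)^2\preceq_{O(q)}\gamma K\ell^{-2}|d\Phi|^2,$$
where $K$ can be chosen to depend only on $q$ and $N$. The powers of $\ell$ cancel.
\end{proof}

\subsection{Slowing Down Near a System of Walls}

We now construct walls which cut $\R^q$ into bounded cells, and an almost short map close to the identity whose derivative near the walls is small in \emph{every} direction. This is possible because the walls are so strongly corrugated that all travel within them is slow.

\begin{Lem}\label{lem:slow}
Let $\rho:\R\to[1,\infty)$ be smooth and bounded with $\rho(0)=1$, and let $\eps>0$. There is a $\gamma=\gamma(q,\rho,\eps)>0$ with the following property. For all $M$ and all smooth $x:M\to\R^q$ there are smooth maps $\Phi:M\to\R^q$ and $b:M\to[0,\infty)$ such that
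\begin{enumerate}[(a)]
\item $|\Phi-x|\le\sqrt q$, and $\diam x(Z)\le3\sqrt q$ for each component $Z$ of $\{b<1\}$;
\item $\rho(b)|d\Phi|^2+\gamma\,db^2\preceq_{O(q)}(1+\eps)|dx|^2$.
\end{enumerate}
\end{Lem}
\begin{proof}
It suffices to obtain the factor $(1+\eps)^4+3\eps$ in (b). We choose a small $a\le1/8$, then a large integer $n$, and then a small $\gamma$, all independent of $M$ and $x$.

\textit{The walls.} Let $\beta:\R/\Z\to[0,1]$ be smooth, with $\beta(0)=1$ and support within $a^{q+1}$ of $0$. Put
$$\sigma_j=\sum_{i=1}^ja^i\cos(2\pi n^ix_i)\quad(0\le j\le q),\qquad b=\sum_{l=1}^q\beta(x_l+\sigma_q).$$
On $\{b<1\}$ no $x_l+\sigma_q$ is an integer, and $|\sigma_q|\le1$. This proves the second part of (a).

\textit{The speeds.} For $j=1,\dots,q$ let $\psi_j:\R/\Z\to[0,1]$ be smooth, zero within $3a^{j+1}$ of $0$, and one at distance at least $4a^{j+1}$ from $0$. For $z\in\R^q$ put
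$$\tilde\zeta_{j,z}(\theta,\sigma)=\prod_{l=1}^q\psi_j(z_l+\sigma+a^j\cos2\pi\theta).$$
For fixed $\sigma$, each factor equals one unless $\cos2\pi\theta$ lies in a certain interval of length $8a$. The measure of such $\theta\in[0,1]$ tends to zero with $a$, uniformly in the interval. Choose $a$ so small that $\int_0^1\tilde\zeta_{j,z}\,d\theta\ge(1+\eps)^{-1}$ for all $j,z,\sigma$, and set
$$\zeta_{j,z}=\frac{\tilde\zeta_{j,z}}{\int_0^1\tilde\zeta_{j,z}\,d\theta},\qquad H_{j,z}(\theta,\sigma)=\int_0^\theta\big(\zeta_{j,z}(\theta',\sigma)-1\big)\,d\theta'.$$
Then $0\le\zeta_{j,z}\le1+\eps$. The function $H_{j,z}$ is $1$-periodic in $\theta$ with $|H_{j,z}|\le1$, and $\partial_\sigma H_{j,z}$ is bounded uniformly in $z$.

\textit{The map.} Evaluate the staircase weights $\kappa_{j\alpha}$ of length $q$ at $x/a^{q+1}$. Let $S_0>0$ be a lower bound on $\R^q$ for all the sums $\sum_\alpha\kappa_{j\alpha}^2$. Over the cube of $a^{q+1}O_\alpha$ with center $z$, put
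$$\varphi_{j\alpha}=x_j+n^{-j}H_{j,z}(n^jx_j,\sigma_{j-1}),\qquad\text{and let}\qquad\Phi_j=\frac{\sum_\alpha\kappa_{j\alpha}^2\varphi_{j\alpha}}{\sum_\alpha\kappa_{j\alpha}^2}.$$
Then $|\Phi_j-x_j|\le n^{-j}$, which completes (a). Also $|\varphi_{j\alpha}-\Phi_j|\le2n^{-j}$.

Suppose $b>0$ at a point over this cube. For some $l$, the distance from $z_l+\sigma_j$ to $\Z$ is then at most
$$|z_l-x_l|+|\sigma_q-\sigma_j|+a^{q+1}\le3a^{j+1}.$$
Hence $\zeta:=\zeta_{j,z}(n^jx_j,\sigma_{j-1})$ vanishes at that point. Since $\rho(0)=1$, it follows that $\rho(b)\zeta^2\le(1+\eps)^2$ at all points over the cube.

\textit{The induced tensor.} We apply Lemma~\ref{lem:avg} with $\xi=(x_j,\sigma_{j-1},b)$. Here
$$\eta_V=\zeta\,dx_j+n^{-j}\partial_\sigma H_{j,z}\,d\sigma+2(\varphi_{j\alpha}-\Phi_j)\,dL.$$
The inequality $(u+v)^2\le(1+\eps)u^2+(1+\eps^{-1})v^2$ gives
$$\rho(b)\eta_V^2\le(1+\eps)^3dx_j^2+Kn^{-2j}(d\sigma^2+dL^2),$$
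with $K$ independent of $n$, $M$ and $x$. So the lemma applies with
$$Q=(1+\eps)^4dx_j^2+2Kn^{-2j}d\sigma^2+\gamma\,db^2$$
for any $\gamma>0$, and with the coefficient $4K/(n^2S_0)$ in front of the weights. Summing over $j$ and using \eqref{eq:stair} and \eqref{eq:pack}, we obtain
\begin{multline}\label{eq:slow}
\rho(b)|d\Phi|^2+\gamma\,db^2\preceq_{O(q)}(1+\eps)^4|dx|^2\\+\frac{4K}{n^2S_0}\sum_{j,\alpha}d\kappa_{j\alpha}^2+2K\sum_jn^{-2j}d\sigma_{j-1}^2+(q+1)\gamma\,db^2 .
\end{multline}

It remains to make each of the last three terms $\preceq_{O(q)}\eps|dx|^2$. For the first, this holds for large $n$ by Lemma~\ref{lem:tau}.

For the second, put $c_i=\cos(2\pi n^ix_i)/(2\pi n^i)$. The corresponding sines show that $|dc|^2\preceq_q|dx|^2$. Since $n^{-j}\sigma_{j-1}=\sum_{i<j}2\pi a^in^{i-j}c_i$ has coefficients tending to zero as $n\to\infty$, (R1) applies for large $n$.

Now fix $n$. By (R1), then (R2) in one variable, and then (R1) for the map $(x,c)$,
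\begin{align*}
db^2&\preceq_{O(q)}q\sum_ld\big(\beta(x_l+\sigma_q)\big)^2\preceq_{O(q)}K'\sum_ld(x_l+\sigma_q)^2\\
&\preceq_{O(q)}K''(|dx|^2+|dc|^2)\preceq_{O(q)}2K''|dx|^2 .
\end{align*}
So a small $\gamma$ takes care of the last term of \eqref{eq:slow}.
\end{proof}

\subsection{The Approximation Theorem}

\begin{Thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $(M,g)$ be a closed Riemannian manifold with a smooth isometric immersion $x:M\to\R^q$, and let $N\ge Cq$. Then every $1$-Lipschitz map $T:M\to\R^N$ is a uniform limit of smooth isometric embeddings $M\to\R^N$.
\end{Thm}
\begin{proof}
After smoothing $T$ and multiplying it by a constant close to one, we may assume that $T$ is smooth with $\|dT\|\le1$. Fix $\eps>0$. Steps 1 and 2 approximate $T$ by a map whose metric defect is realized by $O(q)$ coordinates. Steps 3 and 4 place those coordinates inside $\R^N$, and Step 5 makes the result injective.

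\textbf{Step 1: The approximating map.}
Let $K_1=K_1(q,N)$ be as in Lemma~\ref{lem:interp}. Choose a bounded smooth $\chi$ with $\chi(0)=0$ such that $\rho=1+\chi^2$ equals $4K_1+4$ on $[1/4,\infty)$. Let $\gamma$ be given by Lemma~\ref{lem:slow}.

Choose disjoint closed intervals $W_1<\dots<W_N$ in $(1/2,3/4)$. Let $\mu_i:\R\to[0,1]$ be smooth, equal to one to the left of $W_i$ and zero to its right. Choose $\ell\in(0,1]$ with
\begin{equation}\label{eq:ell}
18q\ell^2\max_i\|\mu_i'\|_\infty^2<\gamma/2 .
\end{equation}
Finally let $R$ be large, and let $\Phi$ and $b$ be given by Lemma~\ref{lem:slow} for the map $Rx$. Then
\begin{equation}\label{eq:budget}
\rho(b)|d\Phi|^2+\gamma\,db^2\preceq_{O(q)}(1+\eps)R^2g .
\end{equation}

The linear maps $A_p=dT_p\circ(dx_p)^*:\R^q\to\R^N$ have norm at most one, and $A_p\,dx_p=dT_p$. Put
$$\Lambda_p(p')=RT(p)+A_p\big(\Phi(p')-Rx(p)\big),\qquad Y(p)=\Lambda_p(p).$$
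Then $|Y-RT|\le\sqrt q$ and
$$Y(p')-\Lambda_p(p')=R\big[T(p')-T(p)-A_p(x(p')-x(p))\big]+(A_{p'}-A_p)\big(\Phi(p')-Rx(p')\big).$$
Suppose $p,p'$ lie in a connected set whose image under $Rx$ has diameter at most $3\sqrt q$. Then $d(p,p')\le6\sqrt q/R$ by \eqref{eq:small}. By Taylor's formula, the last display is bounded by $1/R$ times a constant depending only on $M$, $x$ and $T$. So for all large $R$ and all such pairs,
\begin{equation}\label{eq:taylor}
|Y(p')-\Lambda_p(p')|\le\ell .
\end{equation}

This applies to each component $Z$ of $(\Phi/\ell)^{-1}(O_\alpha)$, because $\diam\Phi(Z)\le\ell\sqrt q$ and $|\Phi-Rx|\le\sqrt q$. It shows that $\diam Y(Z)\le\ell+\ell\sqrt q\le2\ell\sqrt q$. Lemma~\ref{lem:interp} therefore provides a map $P$.

Estimate \eqref{eq:taylor} also applies to the components of $\{b<1\}$. Choose a point $p$ in each of them and put $\Lambda=\Lambda_p$ there. On $\{b<1\}$ we have $|\Lambda_i-P_i|\le3\ell\sqrt q$, and (R1) on each component gives
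\begin{equation}\label{eq:Lambda}
\sum_{i\in\mathcal I}d\Lambda_i^2\preceq_q|d\Phi|^2\quad\text{for every }\mathcal I\subset\{1,\dots,N\}.
\end{equation}
Define a smooth map $U:M\to\R^N$ by
$$U_i=P_i+\mu_i(b)(\Lambda_i-P_i).$$
Then $|U/R-T|\le(\sqrt q+2\sqrt{qN})/R$.

\textbf{Step 2: Its metric defect.}
Let $h=\rho(b)|d\Phi|^2+\frac\gamma2db^2-|dU|^2$. We claim that every real number has a neighborhood $W$ such that $0\preceq_{O(q)}h$ on $b^{-1}(W)$.

On $\{b<1/2\}$ we have $U=\Lambda$, and the claim follows from \eqref{eq:Lambda} and (R3). On $\{b>3/4\}$ we have $U=P$, and it follows from Lemma~\ref{lem:interp}(c).

In the remaining case, take $\overline W\subset(1/4,1)$ so small that, for some $i$, we have on $b^{-1}(W)$ both $U_{i'}=P_{i'}$ for $i'<i$ and $U_{i'}=\Lambda_{i'}$ for $i'>i$. As a tensor in the three variables $(P_i,\Lambda_i,b)$, on their range over $b^{-1}(\overline W)$,
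$$dU_i^2\le2\,dP_i^2+2\,d\Lambda_i^2+18q\ell^2\mu_i'(b)^2db^2 .$$
By \eqref{eq:ell} and (R2), $dU_i^2\preceq_\nu3\,dP_i^2+3\,d\Lambda_i^2+\frac\gamma2db^2$. Using Lemma~\ref{lem:interp}(c) and \eqref{eq:Lambda} twice each, we get $|dU|^2\preceq_{O(q)}(4K_1+4)|d\Phi|^2+\frac\gamma2db^2$ on $b^{-1}(W)$. This proves the claim.

Cover the range of $b$ by two finite families of such intervals, with the intervals in each family pairwise disjoint. Choose smooth $\chi_1,\chi_2$ supported in the two unions, with $\chi_1^2+\chi_2^2=1$ on the range of $b$. Rule (R3), applied to $\chi_1(b)^2h$ and $\chi_2(b)^2h$, gives $0\preceq_{O(q)}h+\frac\gamma2db^2$ on $M$. Together with \eqref{eq:budget}, this yields $|dU|^2\preceq_{O(q)}(1+\eps)R^2g$.

Put $T'=U/(R\sqrt{1+2\eps})$ and $\theta=\eps/(2+4\eps)$. Then
\begin{equation}\label{eq:defect}
g=|dT'|^2+|dG'|^2+2\theta g,
\end{equation}
where $G'$ has $O(q)$ components. For small $\eps$ and large $R$, the map $T'$ is as close to $T$ as we wish.

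\textbf{Step 3: Locally constant normal directions.}
Let $J:M\to\R^r$ be given by Lemma~\ref{lem:embed}. Let $B\ge3$ be an absolute constant, to be fixed in Step 4. Put $N_1=B(r+q)$ and choose $C$ so that $N\ge N_1+Br+q$.

Divide the first $N_1$ coordinates of $\R^N$ into consecutive blocks $c=1,\dots,r+q$ of size $B$. Let $[u_c',v_c']$ be the convex hull of the intervals $[u_i,v_i]$ of Lemma~\ref{lem:interp} belonging to block $c$. These hulls are disjoint and lie in $(0,1)$. Choose $b^-<b^+$ between $W_{N_1}$ and $W_{N_1+1}$. For $1\le j\le r$ and $0\le\alpha\le q$, with $\tau_\alpha$ evaluated at $\Phi/\ell$, define the weights
$$\lambda_{j\alpha}=f(u'_{j+\alpha}-\tau_{\alpha-1})\,f(\tau_\alpha-v'_{j+\alpha})\,f(b-b^-),\qquad\lambda_{j*}=f(b^+-b).$$

For each $j$, at each point one of these weights is positive. This is clear if $b<b^+$. Otherwise take the least $\alpha$ with $\tau_\alpha>v'_{j+\alpha}$, which exists since $\tau_q\ge1$. Then $\tau_{\alpha-1}<u'_{j+\alpha}$, either by minimality or because $\tau_{-1}=0$. The weights $\lambda_{j\alpha}$ with fixed $j+\alpha=c$ are disjoint, since at most one $I_\alpha$ contains $[u_c',v_c']$.

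Let $E_{j\alpha}:\R^B\to\R^N$ be the inclusion of block $j+\alpha$. Where $\lambda_{j\alpha}>0$, the coordinates in this block satisfy $dU_i=dP_i=0$ by Lemma~\ref{lem:interp}(b).

Where $\lambda_{j*}>0$, we have $U_i=\Lambda_i$ for all $i>N_1$. Finitely many components of $\{b<1\}$ meet this set. For each of them, the vectors supported in the last $N-N_1$ coordinates and orthogonal to the image of its matrix $A_p$ form a space of dimension at least $Br$. Choose linear isometries $E_{1*},\dots,E_{r*}$ from $\R^B$ onto mutually orthogonal subspaces of that space.

From now on, $\alpha$ runs through $\{0,\dots,q,*\}$. Each set $\{\lambda_{j\alpha}>0\}$ is partitioned into finitely many open \emph{pieces} on which $E_{j\alpha}$ is constant. At every point, the images of the $E_{j\alpha}$ with $\lambda_{j\alpha}>0$ are orthogonal to each other and to the image of $dT'$.

\textbf{Step 4: The isometric immersion.}
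Put $s_{j\alpha}=\lambda_{j\alpha}/(\sum_{\alpha'}\lambda_{j\alpha'}^2)^{1/2}$ and $e=\sum_{j,\alpha}ds_{j\alpha}^2$. With a constant $K$ that changes at each occurrence,
$$e\preceq_{O(r)}K\sum_{j,\alpha}d\lambda_{j\alpha}^2\preceq_{O(q)}K\Big(\sum_{\alpha=0}^qd\tau_\alpha^2+db^2\Big)\preceq_{O(q)}K\big(|d\Phi|^2+\tfrac\gamma2db^2\big)\preceq_{O(q)}Kg .$$
The four relations follow, in order, from:
\begin{itemize}
\item Lemma~\ref{lem:norm} and \eqref{eq:pack};
\item (R2) for each $\alpha$, in the variables $(\tau_{\alpha-1},\tau_\alpha,b)$ or in $b$ alone, and (R1);
\item Lemma~\ref{lem:tau} and (R1);
\item (R3) applied to $\chi(b)^2|d\Phi|^2+\frac\gamma2db^2$, and \eqref{eq:budget}.
\end{itemize}
Hence $\delta^2e\preceq_{O(r)}\theta g$ for all small $\delta>0$, and \eqref{eq:defect} becomes
$$g=|dT'|^2+\delta^2e+|dG|^2+|d(\sqrt\theta J)|^2 .$$
Here $G$ has at most $C_0r$ components, where $C_0$ is an absolute integer constant. In particular $C_0$ does not depend on $B$, which has entered only the constants $K$. We fix $B=3(C_0+1)$.

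Distribute the components of $(G,\sqrt\theta J)$ into $r$ groups of $C_0+1$ functions, padding with zeros, so that group $j$ contains $\sqrt\theta J_j$. Compose each function with an injective unit speed curve from $\R$ into the two-sphere of radius $\delta/\sqrt{C_0+1}$, for example a spiral between two circles of latitude. This gives maps $\Gamma_j:M\to\R^B$ with
$$|\Gamma_j|=\delta,\qquad\sum_j|d\Gamma_j|^2=|dG|^2+\theta|dJ|^2 .$$
Define the smooth map
$$F=T'+\sum_{j,\alpha}s_{j\alpha}\,E_{j\alpha}\Gamma_j .$$
By the orthogonality in Step 3, and since $\langle\Gamma_j,d\Gamma_j\rangle=0$ and $\sum_\alpha s_{j\alpha}^2=1$,
$$|dF|^2=|dT'|^2+\delta^2e+\sum_j|d\Gamma_j|^2=g .$$
Moreover $|F-T'|=\delta\sqrt r$, which is as small as we wish.

\textbf{Step 5: Injectivity.}
For each $(j,\alpha)$ and each of its pieces $V$, replace $E_{j\alpha}$ on $V$ by $E_{j\alpha}o_V$ with $o_V\in SO(B)$. This preserves the conclusions of Step 4. We obtain a family $F_o$, with $o$ in a finite product $\mathcal O$ of rotation groups.

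Let $p\ne p'$. By the choice of $J$, at least $2q+1$ indices $j$ satisfy $\Gamma_j(p)\ne\Gamma_j(p')$. For each such $j$, choose an $\alpha$ and a piece $V$ of $\{\lambda_{j\alpha}>0\}$ containing $p$. The difference $F_o(p)-F_o(p')$ depends on $o_V$ through the term
$$E_{j\alpha}(p)\,o_V\big[s_{j\alpha}(p)\Gamma_j(p)-\mathbf 1_V(p')s_{j\alpha}(p')\Gamma_j(p')\big].$$
The bracket is nonzero, since $\Gamma_j(p)$ and $\Gamma_j(p')$ are distinct and have equal length. So varying $o_V$ produces a nonzero derivative in the image of $E_{j\alpha}(p)$. These images are mutually orthogonal.

Thus $(p,p',o)\mapsto F_o(p)-F_o(p')$ has rank at least $2q+1>2\dim M$ wherever $p\ne p'$. Its zero set there is covered by countably many submanifolds of dimension less than $\dim\mathcal O$. Their projections to $\mathcal O$ have measure zero. For almost every $o$, the isometric immersion $F_o$ is therefore injective, and hence an embedding.
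\end{proof}

An isometric immersion of $M$ pulls back to every finite Riemannian cover of $M$. So the theorem holds for all these covers with the same $N$, whatever their degree.

\subsection{Compact Symmetric Spaces}

To treat symmetric spaces with arbitrary fundamental group, we also need to pass to quotients.

\begin{Lem}\label{lem:quot}
Let $\mathbb T$ be a flat $k$-torus, $k\ge0$, and let $\Psi:\widehat M\to\mathbb C^q$ be an isometric immersion of a closed manifold. Let a finite group $\Gamma$ act on $\mathbb T$ by translations and on $\widehat M$ by isometries which multiply each $\Psi_j$ by a character. If the action on $\mathbb T\times\widehat M$ is free, then the quotient $(M,g)$ has a smooth isometric immersion into $\R^{O(k+q)}$.
\end{Lem}
\begin{proof}
Let $n=|\Gamma|$ and let $\vartheta:\mathbb T\to\R^k/\Z^k$ be a group isomorphism. The functions $e^{2\pi\ii n\vartheta_l}$ and $\Psi_j^n$ define a map $x:M\to\R^{2(k+q)}$ with finite fibers.

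For small $\eps>0$ we can write $g-\eps|dx|^2=\sum_{i=1}^{k+q}g_i$ with globally defined tensors $g_i$. Here $k$ of them are squares of translation invariant one-forms on $\mathbb T$, and the others are $(1-\eps n^2|\Psi_j|^{2n-2})|d\Psi_j|^2$. By (R2), $0\preceq_\nu g_i$ on every sufficiently small ball in $M$.

For large $R$, each component of each set $(Rx)^{-1}(O_\alpha)$ lies in such a ball. Otherwise a Hausdorff limit of closures of components would be a connected subset of a fiber with more than one point. So $g_i=|dG_{i\alpha}|^2$ on $(Rx)^{-1}(O_\alpha)$ for a map $G_{i\alpha}$ to $\R^\nu$.

Evaluate the staircase weights of length $k+q$ at $Rx$, normalize them so that $\sum_\alpha s_{i\alpha}^2=1$, and put $e=\sum ds_{i\alpha}^2$. Apply \eqref{eq:twist} to $s_{i\alpha}$ and $G_{i\alpha}$. By \eqref{eq:stair} and \eqref{eq:pack},
$$0\preceq_{O(k+q)}g-\eps|dx|^2+\nu\delta^2e\quad\text{for every }\delta>0 .$$
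By Lemmas~\ref{lem:norm} and~\ref{lem:tau}, again with \eqref{eq:stair}, we have $\nu\delta^2e\preceq_{O(k+q)}\eps|dx|^2$ for small $\delta$. Adding the two relations proves the lemma.
\end{proof}

\begin{Def}\label{def:thin}
A \emph{thin Grassmannian} is the space of $k$-planes in $\mathbb K^n$, where $\mathbb K\in\{\R,\mathbb C,\mathbb H\}$, $1\le k<n/4$ and $(\mathbb K,k)\ne(\R,1)$.
\end{Def}

\begin{Thm}\label{thm:sym}
There is an absolute constant $C'$ with the following property. Let $M$ be a connected compact symmetric space none of whose irreducible local factors is, up to scale, locally isometric to a thin Grassmannian. If $N\ge C'\dim M$, then every $1$-Lipschitz map $M\to\R^N$ is a uniform limit of smooth isometric embeddings. This includes all spheres, all real projective spaces, and all compact connected Lie groups with bi-invariant metrics.
\end{Thm}
\begin{proof}
The universal cover is $\R^k\times\widehat M$, where $\widehat M=M_1\times\dots\times M_s$ is a product of compact irreducible spaces. Let $\mathcal G$ be the identity component of the isometry group of $\widehat M$. The deck group lies in the product of the translation group of $\R^k$ and the finite centralizer of $\mathcal G$, see \cite[Section~8.3]{Wolf2011}. Hence $M=(\mathbb T\times\widehat M)/\Gamma$, where $\Gamma$ is finite, acts on the flat torus $\mathbb T$ by translations, and commutes with $\mathcal G$.

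Let $V_i\subset C^\infty(M_i,\mathbb C)$ be a nontrivial irreducible submodule of least dimension. An $L^2$-orthonormal basis of $V_i$ induces a nonzero invariant tensor on $M_i$. Since $M_i$ is irreducible, this basis is an isometric immersion after scaling. Every irreducible $\mathcal G$-module occurs at most once in $L^2(\widehat M)$, see \cite[Chapter~V]{Helgason1984}. So $\Gamma$ preserves $V_i$, and acts on it by scalars by Schur's lemma. By Lemma~\ref{lem:quot} and Theorem~\ref{thm:main}, it remains to check that $\dim V_i=O(\dim M_i)$.

For spheres, use the linear functions. The exceptional spaces are finite in number. Every other $M_i$ belongs to a classical group, whose defining representation has some degree $d$. Take the matrix entries of this representation if $M_i$ is a group. Otherwise take those of the Cartan map $gK\mapsto g\,\sigma(g)^{-1}$, where $\sigma$ is the involution. They span an invariant space of dimension at most $d^2$ containing nonconstant functions, so $\dim V_i\le d^2$. By Cartan's classification, the spaces in question are
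$$SU(n),\ \mathrm{Spin}(n),\ Sp(n),\ SU(n)/SO(n),\ SU(2n)/Sp(n),\ SO(2n)/U(n),\ Sp(n)/U(n),$$
and the simply connected Grassmannians of $k$-planes in $\mathbb K^n$ with $n/4\le k\le n/2$. Each has dimension at least $d^2/8$.
\end{proof}

\subsection{Consequences for Means}

\begin{Thm}\label{thm:means}
Let $M$ and $N$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[1)]
\item For every Lipschitz map $T:M\to\R^N$ there are smooth isometric embeddings $F_n:M\to\R^N$ such that, for every $X$, the Kuratowski upper limit of $E_{F_n}(X)$ is contained in $E_T(X)$.
\item If the support of $X$ has at least four points, then for every $y\in M$ there are smooth isometric embeddings $F_n:M\to\R^N$ with $E_{F_n}(X)\to\{y\}$ in Hausdorff distance.
\end{enumerate}
\end{Thm}
\begin{proof}
Scaling $T$ does not change $E_T(X)$, so we may assume that $T$ is short. Take $F_n\to T$ uniformly. The functions being minimized then converge uniformly, which gives 1).

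For 2), choose three support points $p_1,p_2,p_3$ different from $y$. Let $\vartheta$ be a smooth function equal to $2\pi l/3$ near $p_l$, and put $T_0=d(\cdot,y)e^{\ii\vartheta}$. Let $\beta_l\ge0$ be a smooth bump function at $p_l$, supported where $\vartheta=2\pi l/3$. The numbers $\E[(\beta_lT_0)(X)]$ are positive multiples of the three cube roots of unity. So there are $c_l\ge0$ such that $T=(1+\sum c_l\beta_l)T_0$ satisfies $\E[T(X)]=0$. Then $E_T(X)=\argmin|T|=\{y\}$. Now apply 1) and the compactness of $M$.
\end{proof}

On real projective spaces we can compare this flexibility with the long time limit. The Veronese embedding is $[x]\mapsto xx^T/\sqrt2$. Its squared chordal distance is $1-\langle x,y\rangle^2$, and its affine span has dimension $m(m+3)/2$.

\begin{Thm}\label{thm:rp}
Let $m\ge2$ and let $F:\RP^m\to\R^N$ be a smooth isometric immersion with $E_\infty(X)\subset E_F(X)$ for all $X$. Then $F$ is congruent to the Veronese embedding. In particular, for large $m$ no isometric embedding of least dimension has this property.
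\end{Thm}
\begin{proof}
Regard $F$ as an even map on the unit sphere. Fix a unit vector $y$ and a vector $v\perp y$, and put
$$a(x)=\langle F(x)-F(y),dF_y(v)\rangle,\qquad w(x)=\langle x,y\rangle\big(x-\langle x,y\rangle y\big).$$
Let $\mu$ be a finitely supported probability measure with $\int w\,d\mu=0$. If $X$ has law $\frac23\delta_y+\frac13\mu$, then $y$ is an eigenvector of $\E[XX^T]$ with eigenvalue at least $2/3$. As the trace is one, Theorem~\ref{thm:DE} gives $E_\infty(X)=\{[y]\}$. The first order condition for $[y]\in E_F(X)$ reads $\int a\,d\mu=0$.

The reflection $x\mapsto2\langle x,y\rangle y-x$ changes the sign of $w$, and therefore also that of $a$. So every linear relation among values of $w$, whatever the signs of its coefficients, also holds among the values of $a$. Hence $a=\langle w,v'\rangle$ for some $v'\perp y$. Differentiating at $x=y$ and using that $F$ is isometric gives $v'=v$.

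It follows that $y\mapsto|F(x)-F(y)|^2+\langle x,y\rangle^2$ has zero derivative, so it equals one. Thus $F$ has the chordal distances of the Veronese embedding. The last assertion follows from Theorem~\ref{thm:sym}, since $m(m+3)/2$ exceeds $\lceil C'm\rceil$ for large $m$.
\end{proof}

The Veronese embedding is thus characterized among isometric embeddings by the long time limit, although for large $m$ its dimension is far from least. There is no conflict with the rigidity theorem of \cite{dCW1971} quoted by \cite{DE2024}, which concerns immersions into spheres that are minimal in the sense of mean curvature.

\section{Outlook}

For every closed Riemannian manifold, the dimension from which smooth isometric embeddings approximate all short maps is within an absolute factor of the least dimension of an isometric immersion. Isometry alone can therefore single out an extrinsic mean only between these two dimensions. It would be useful to know how narrow this range is. Our value of $C$ is large, and we do not know the best value even for spheres.

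Theorem~\ref{thm:main} reduces further cases to the construction of a single isometric immersion. The thin Grassmannians, among them the complex projective spaces of planar shape analysis, remain outside Theorem~\ref{thm:sym}, because our construction starts from equivariant immersions whose dimension is too large. For quotients, Lemma~\ref{lem:quot} uses that the group acts diagonally. We expect this restriction to be unnecessary.

\begin{Conj}
Let a finite group act freely on a closed Riemannian manifold which has an equivariant smooth isometric immersion into an orthogonal representation of dimension $q$. Then the quotient has a smooth isometric immersion into $\R^{O(q)}$.
\end{Conj}

\end{document}
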